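\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand\tup[1]{\left\langle #1 \right\rangle}

\title{Sharp Stability of the Correlation Inequality for\\ Bounded Submodular Functions on the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang and Chen~\cite{CC} proved that two submodular functions on the uniform hypercube satisfy
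\[
\Delta(f,g):=\Cov(f,g)-\sum_{i=1}^n\hat f(\{i\})\hat g(\{i\})\ge0,
\]
with equality exactly when no pair of coordinates interacts in both functions. We determine how stable this inequality is for $[0,1]$-valued functions. If $\Delta(f,g)\le\delta$, then $(f,g)$ lies within $O_p\big(1/\sqrt{\log(e/\delta)}\big)$ in $L^p$ of a submodular pair attaining equality, in every dimension and for every $1\le p<\infty$. This rate is optimal for each such $p$, already for two increasing budget-additive functions. The slow rate is the cost of keeping the approximants submodular: without that requirement the $L^2$ rate is $\delta^{1/4+o(1)}$. The proof uses a sharp reverse Poincar\'e inequality for second differences. We also find, up to constant factors, the best upper and lower bounds for $\Delta(f,g)$ in terms of the Level-2 Fourier inner product.

\vspace{10pt}
\noindent\textbf{Keywords:} Correlation inequalities, Stability, Submodular functions, Hypercontractivity

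\vspace{10pt}
\noindent\textbf{Mathematics Subject Classification:} 60E15; 06E30; 60C05
\end{abstract}

\section{Introduction}

All functions in this paper are defined on a cube $\{0,1\}^n$, and expectations and norms refer to the uniform measure. We put $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat f(S)=\E[f\chi_S]$. The discrete derivatives are $\partial_if(x)=f(x^{(i\to1)})-f(x^{(i\to0)})$ and $\partial_{ij}=\partial_i\partial_j$, where $x^{(i\to b)}$ is $x$ with its $i$-th coordinate set to $b$. The letters $c,C$ denote positive universal constants, which may change from line to line.

\begin{defn}
A function $f:\{0,1\}^n\to\R$ is \emph{increasing} if $\partial_if\ge0$ for all $i$, and \emph{submodular} if $\partial_{ij}f\le0$ for all $i\ne j$. Let $\Sub_n$ be the set of submodular functions $\{0,1\}^n\to[0,1]$. The \emph{interaction graph} $G(f)$ is the graph on $[n]$ in which $ij$ is an edge when $\partial_{ij}f\not\equiv0$.
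\end{defn}

Write $W_d(f,g)=\sum_{|S|=d}\hat f(S)\hat g(S)$. In response to a problem of Kalai, Keller and Mossel~\cite{KKM}, Chang and Chen~\cite[Theorem 1.5]{CC} showed that for submodular $f$ and $g$ the \emph{deficit}
\begin{equation}\label{eq:CC}
\Delta(f,g):=\Cov(f,g)-W_1(f,g)=\sum_{|S|\ge2}\hat f(S)\hat g(S)
\end{equation}
is nonnegative. They also showed that it vanishes if and only if $G(f)$ and $G(g)$ are edge-disjoint~\cite[Corollary 5.2]{CC}. We call a pair in $\Sub_n\times\Sub_n$ with zero deficit \emph{extremal}, and we set
\[
\dist_p(f,g):=\min\big\{\|f-f^*\|_p+\|g-g^*\|_p:\ (f^*,g^*)\text{ is extremal}\big\}.
\]
Every two-colouring of the edges of $K_n$ gives a family of extremal pairs, so the set of equality cases is large. One would like to know whether it also accounts for near equality.

\begin{prob}\label{prob}
Let $f,g\in\Sub_n$ have small deficit. Must $\dist_p(f,g)$ be small, uniformly in $n$? If so, at what rate?
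\end{prob}

We show that the answer is yes, and that the exact rate is logarithmic. For $f,g\in\Sub_n$, the quantities $\Delta$, $W_1$ and $W_2$ are at most $1/4$ by Cauchy--Schwarz. An expression in one of them is read as $0$ when that quantity is $0$.

\begin{theorem}[Stability]\label{thm:upper}
For every $1\le p<\infty$ there is a constant $C_p$ such that, for all $n$ and all $f,g\in\Sub_n$,
\[
\dist_p(f,g)\le\frac{C_p}{\sqrt{\log(e/\Delta(f,g))}}.
\]
If $f$ and $g$ are increasing, the bound is achieved by an increasing extremal pair.
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
Let $n\ge64$ be a multiple of $8$. For $x\in\{0,1\}^n$ and $y,z\in\{0,1\}$, write $|x|=\sum_ix_i$ and define
\begin{equation}\label{eq:example}
f(x,y,z)=\min\Big\{\frac{|x|}{n}+y+z,\ \frac34\Big\},\qquad
g(x,y,z)=\min\Big\{\frac{|x|}{n},\ \frac12\Big\}.
\end{equation}
Then $f,g\in\Sub_{n+2}$ are increasing, $\Delta(f,g)\le e^{-n/16}$, and $\dist_1(f,g)\ge c/\sqrt n$.
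\end{theorem}

Take $n$ of order $\log(e/\delta)$ and use $\dist_1\le\dist_p$. The two theorems then give, for $0<\delta<1$ and $1\le p<\infty$,
\begin{equation}\label{eq:modulus}
\sup\big\{\dist_p(f,g):\ n\ge1,\ f,g\in\Sub_n,\ \Delta(f,g)\le\delta\big\}\ \asymp_p\ \frac1{\sqrt{\log(e/\delta)}}.
\end{equation}
Theorem~\ref{thm:lower} also rules out every estimate $\dist_1\le K_n\Delta^\gamma$ with $\gamma>0$ and $K_n=e^{o(n)}$.

The first step towards Theorem~\ref{thm:upper} is a quantitative form of the equality criterion. By~\cite[Theorem 4.1]{CC}, the deficit is at most $C\sum_{i<j}\|\partial_{ij}f\|_2\|\partial_{ij}g\|_2$. On $\Sub_n$ this Poincar\'e-type bound has a dimension-free converse.

\begin{theorem}[Reverse second-order Poincar\'e inequality]\label{thm:reverse}
Let $f,g\in\Sub_n$ and $\Delta=\Delta(f,g)$. For $1\le p\le2$,
\[
\sum_{i<j}\|\partial_{ij}f\|_p\|\partial_{ij}g\|_p\le C\,\Delta^{1/p}\log^{2-1/p}(e/\Delta).
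\]
For each such $p$, the two sides have the same order along a sequence of pairs with $\Delta\to0$.
\end{theorem}

\begin{cor}\label{cor:improper}
Let $f,g\in\Sub_n$ and $\Delta=\Delta(f,g)$. There are real-valued functions $\tilde f,\tilde g$, not necessarily submodular, with edge-disjoint interaction graphs and
\[
\|f-\tilde f\|_2+\|g-\tilde g\|_2\le C\Delta^{1/4}\log^{3/4}(e/\Delta).
\]
The exponent $1/4$ cannot be increased.
\end{cor}

Thus the interactions of the pair~\eqref{eq:example} can be separated by an exponentially small perturbation. Separating them within $\Sub_{n+2}$ costs at least $c/\sqrt n$, which is the order of the standard deviation of $g$.

The method behind Theorem~\ref{thm:reverse} also shows that one Fourier level controls the deficit from both sides.

\begin{theorem}\label{thm:levels}
Let $f,g\in\Sub_n$ and $W_d=W_d(f,g)$. Then
\begin{equation}\label{eq:level2}
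c\,\frac{W_2}{\log(e/W_2)}\le\Delta(f,g)\le C\,\frac{\sqrt{W_2}}{\log(e/W_2)}.
\end{equation}
If $f$ and $g$ are also increasing, then
\begin{equation}\label{eq:level1}
\Cov(f,g)\le C\sqrt{\frac{W_1}{\log(e/W_1)}}.
\end{equation}
Each of the three bounds is attained up to a constant factor along a sequence of pairs for which the relevant $W_d$ tends to $0$.
\end{theorem}

For increasing functions, $4W_1=\sum_i\|\partial_if\|_1\|\partial_ig\|_1$ is the sum of the products of the $L^1$-influences. So~\eqref{eq:level1} is a converse to the influence bound $\Cov(f,g)\ge W_1$ of Chang and Chen.

\begin{remark}
A nonnegative submodular function satisfies $\|f\|_\infty\le4\E[f]$~\cite{FMV}, so for such functions the range $[0,1]$ amounts to a normalization of the mean. The map $f(x)\mapsto1-f(\mathbf 1-x)$ exchanges submodular and supermodular functions, and it preserves monotonicity, distances and $W_d$ for $d\ge1$. All our results therefore hold for supermodular pairs as well.
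\end{remark}

\subsection{Related Work}

Talagrand~\cite{Tal96} quantified the Harris--Kleitman inequality~\cite{Harris,Kleitman} by proving $\Cov(f,g)\ge cW_1/\log(e/W_1)$ for increasing Boolean functions; see~\cite{KMS,KKM,CLWW} for variants and refinements. The first inequality in~\eqref{eq:level2} is its analogue one level higher. The logarithm in Talagrand's bound cannot be dropped even when one function is antipodal~\cite{Chang}. Chang, Liu and Liu recently proved the Friedgut--Kahn--Kalai--Keller spectral conjecture~\cite{CLL1} and Chv\'atal's conjecture~\cite{CLL2}, and Keevash~\cite{Keevash} studied equality and stability in the latter. Equality conditions for classical correlation inequalities are treated by Chan and Pak~\cite{CP}.

To our knowledge, Problem~\ref{prob} has not been considered. The closest result is the remainder term of Chang and Chen, recalled in Fact~\ref{fact:CC} below. It bounds the sum in Theorem~\ref{thm:reverse} for $p<1$, with a constant that blows up as $p\to1$. Our proof starts from it. The upper bounds in Theorem~\ref{thm:levels} follow the semigroup proof of Talagrand's $L^1$--$L^2$ inequality~\cite{Tal94}, in the form used in~\cite[Section 4]{CC}.

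The further input in both cases is a summability estimate for derivatives, Lemma~\ref{lem:sum}. It adapts ideas of Feldman and Vondr\'ak~\cite{FV1,FV2}, who used the boosting lemma of Goemans and Vondr\'ak~\cite{GV} to approximate any $f\in\Sub_n$ within $\varepsilon$ by a function of $O(\varepsilon^{-2}\log(1/\varepsilon))$ variables. The rate in~\eqref{eq:modulus} leaves no room for their logarithmic factor, so we prove the form that we need.

The cost of restoring submodularity has been studied in other metrics. Chierichetti, Dasgupta and Kumar~\cite{CDK} consider the supremum norm, and Lemma~\ref{lem:repair} is a graph-preserving version of the quadratic correction familiar from that setting. For Hamming distance, Seshadhri and Vondr\'ak~\cite{SV} and Palit and Yoshida~\cite{PY} construct functions whose rare violations of submodularity are expensive to repair. As in their examples, our function $f$ has two special coordinates whose second difference depends on the others. In our setting both functions are already submodular, and the difficulty is to remove interactions.

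\medskip\noindent\emph{Organization.} Section~\ref{sec:prelim} records the analytic tools and the summability estimate. Section~\ref{sec:deficit} proves Theorem~\ref{thm:reverse}, Corollary~\ref{cor:improper} and Theorem~\ref{thm:levels}. Theorems~\ref{thm:upper} and~\ref{thm:lower} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:conclusion} shows that, by contrast, the Harris--Kleitman inequality is stable at a polynomial rate for increasing functions in $\Sub_n$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fourier Analysis on the Hypercube}

We write $\chi_i=\chi_{\{i\}}$ and $\partial_T=\prod_{i\in T}\partial_i$. We regard $\partial_Th$ either as a function of the coordinates outside $T$ or as a function on the whole cube. For $p\ge1$,
\begin{equation}\label{eq:deriv}
\partial_Th=(-2)^{|T|}\sum_{S\supseteq T}\hat h(S)\chi_{S\setminus T},\qquad
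\|\partial_Th\|_p\le2^{|T|}\|h\|_p.
\end{equation}
H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|h\|_p\le\|h\|_r^{\alpha}\|h\|_q^{1-\alpha}\qquad\text{if }\ \frac1p=\frac\alpha r+\frac{1-\alpha}q,\quad r,q>0,\quad0\le\alpha\le1.
\end{equation}
In particular, $\|h\|_2^3\le\|h\|_1\|h\|_4^2$.

Let $T_\rho h=\sum_S\rho^{|S|}\hat h(S)\chi_S$ be the noise operator, and let $\tup{u,v}=\E[uv]$. We use two standard consequences of hypercontractivity~\cite[Chapter 9]{OD}. First, $|\tup{u,T_\rho v}|\le\|u\|_{1+\rho}\|v\|_{1+\rho}$ for $0\le\rho\le1$. Second, an affine function $h$ satisfies $\|h\|_4\le\sqrt3\|h\|_2$, and hence $\|h\|_1\ge\|h\|_2/3$.

\begin{fact}[Chang--Chen {\cite[Sections 3--5]{CC}}]\label{fact:CC}
For $f,g:\{0,1\}^n\to\R$ and $d\in\{1,2\}$,
\begin{equation}\label{eq:semigroup}
\sum_{|S|\ge d}\hat f(S)\hat g(S)=\frac d{4^d}\sum_{|T|=d}\int_0^1(1-\rho)^{d-1}\tup{\partial_Tf,T_\rho\partial_Tg}\,d\rho.
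\end{equation}
If $f$ and $g$ are submodular and $0<\theta<1$, then
\begin{equation}\label{eq:remainder}
\Delta(f,g)\ge\frac{\theta-\theta^2/2}{8}\sum_{i<j}\|\partial_{ij}f\|_{1-\theta}\|\partial_{ij}g\|_{1-\theta}.
\end{equation}
\end{fact}

For $J\subseteq[n]$, let $E_Jh=\E[h\mid x_J]$. This operator is a contraction on $L^p$ for $p\ge1$. It preserves monotonicity, submodularity and the range $[0,1]$, and $G(E_Jh)\subseteq G(h)$.

\begin{fact}\label{fact:martingale}
For $h:\{0,1\}^n\to\R$, $J\subseteq[n]$ and $p\ge2$,
\[
\|h-E_Jh\|_p\le p\Big(\sum_{i\notin J}\|\partial_ih\|_p^2\Big)^{1/2}.
\]
\end{fact}
\begin{proof}
Relabel so that $J=[m]$. Then $h-E_Jh$ is the sum over $i>m$ of the martingale differences
\begin{equation}\label{eq:difference}
d_i=E_{[i]}h-E_{[i-1]}h=-\tfrac12\chi_i\,E_{[i-1]}\partial_ih.
\end{equation}
Burkholder's inequality~\cite{Burk} states that $\|\sum d_i\|_p\le(p-1)\|(\sum d_i^2)^{1/2}\|_p$. By the triangle inequality in $L^{p/2}$, the last norm is at most $(\sum\|d_i\|_p^2)^{1/2}$.
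\end{proof}

\subsection{Derivatives of Bounded Submodular Functions}

We identify points of the cube with subsets of $[n]$. Submodularity says that every $\partial_if$ is a decreasing function.

\begin{lemma}\label{lem:sum}
For $f\in\Sub_n$ and every integer $q\ge1$, we have $\sum_{i=1}^n\|\partial_if\|_q\le4q$.
\end{lemma}
\begin{proof}
Let $u_i=(\partial_if)_+$. This function is nonnegative, decreasing and independent of $x_i$. Given $X\subseteq[n]$, put $P=\{i\in X:u_i(X)>0\}$ and add the elements of $P$ to $X\setminus P$ one at a time. Adding $i$ raises $f$ by at least $u_i(X)$, so
\begin{equation}\label{eq:selfbound}
\sum_{i\in X}u_i(X)\le f(X)-f(X\setminus P)\le1.
\end{equation}
Let $X_1,\dots,X_q$ be independent random sets, each containing every element independently with probability $s=1-2^{-1/q}\ge1/(2q)$. Their union $X$ is uniform, and $u_i(X)^q\le\prod_{a=1}^qu_i(X_a)$. Taking expectations gives $\|u_i\|_q\le\E[u_i(X_1)]$. By~\eqref{eq:selfbound},
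\[
\sum_i\|u_i\|_q\le\sum_i\E[u_i(X_1)]=\frac1s\,\E\sum_{i\in X_1}u_i(X_1)\le2q.
\]
The same argument for $f(\mathbf1-x)$, which also lies in $\Sub_n$, bounds the negative parts.
\end{proof}

Our sharpness examples use the increasing submodular functions
\begin{equation}\label{eq:OR}
\OR_A(x)=\max_{i\in A}x_i=1-2^{-|A|}\sum_{S\subseteq A}\chi_S(x).
\end{equation}
For $\emptyset\ne T\subseteq A$, they satisfy $\|\partial_T\OR_A\|_p=2^{-(|A|-|T|)/p}$.

\section{Two-Sided Bounds for the Deficit}\label{sec:deficit}

\subsection{Interpolation and the Proof of Theorem~\ref{thm:reverse}}

Fix $f,g\in\Sub_n$. For $d\in\{1,2\}$ and $p>0$, set
\[
M_d(p)=\sum_{|T|=d}\|\partial_Tf\|_p\|\partial_Tg\|_p.
\]

\begin{lemma}\label{lem:interp}
Let $q\ge3$ be an integer, $1-1/q\le r\le1$ and $0<\beta\le1$. If $M_d(r)\le\beta(8q)^d$, then
\[
M_d(p)\le\beta^{1/p-2/q}(8q)^d\qquad\text{for }1\le p\le2.
\]
\end{lemma}
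\begin{proof}
We first check that $M_d(q)\le(8q)^d$. For $d=1$, this follows from $|\partial_ig|\le1$ and Lemma~\ref{lem:sum}. For $d=2$, the same lemma and~\eqref{eq:deriv} give
\[
M_2(q)\le4\sum_{i<j}\|\partial_if\|_q\|\partial_jg\|_q\le4(4q)^2.
\]
Now define $\alpha\in[0,1]$ by $1/p=\alpha/r+(1-\alpha)/q$. Since $1/r\le1+2/q$, we have $\alpha\ge1/p-2/q$. Apply~\eqref{eq:holder} to each factor and then H\"older's inequality to the sum over $T$. This yields
\[
M_d(p)\le M_d(r)^\alpha M_d(q)^{1-\alpha}\le\beta^\alpha(8q)^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
If $\Delta=0$, every summand vanishes by~\eqref{eq:remainder}. Otherwise let $q=\lceil\log(e/\Delta)\rceil$, which is at least $3$ because $\Delta\le1/4$. With $\theta=1/q$, inequality~\eqref{eq:remainder} gives $M_2(1-1/q)\le16q\Delta$. So Lemma~\ref{lem:interp} applies with $\beta=\Delta/(4q)$. The choice of $q$ ensures $\beta^{-2/q}\le C$, and therefore
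\[
M_2(p)\le Cq^2(\Delta/q)^{1/p}\le C\Delta^{1/p}\log^{2-1/p}(e/\Delta).
\]

For sharpness, take $f=\OR_{[k]}$ and $g(x)=f(\mathbf1-x)$ with $k\ge2$. By~\eqref{eq:OR},
\begin{equation}\label{eq:dualpair}
\Delta=4^{-k}\sum_{j\ge2}(-1)^j\binom kj=(k-1)4^{-k},\qquad M_2(p)=\binom k24^{-(k-2)/p}.
\end{equation}
Both sides of the inequality have order $k^24^{-k/p}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:improper}]
Colour the pair $ij$ red if $\|\partial_{ij}f\|_2>\|\partial_{ij}g\|_2$, and blue otherwise. Obtain $\tilde f$ from $f$ by deleting the Fourier terms whose index set contains a blue pair. Obtain $\tilde g$ from $g$ by deleting those whose index set contains a red pair. By~\eqref{eq:deriv}, all edges of $G(\tilde f)$ are red, all edges of $G(\tilde g)$ are blue, and
\[
\|f-\tilde f\|_2^2+\|g-\tilde g\|_2^2\le\frac1{16}\sum_{i<j}\min\big\{\|\partial_{ij}f\|_2^2,\|\partial_{ij}g\|_2^2\big\}\le\frac{M_2(2)}{16}.
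\]
Theorem~\ref{thm:reverse} now gives the bound.

For the exponent, take $f=\OR_A$ and $g=\OR_B$ with $|A|=|B|=k$ and $A\cap B=\{1,2\}$. Then $\Delta=4^{-k}$. One of any two approximants with edge-disjoint interaction graphs is annihilated by $\partial_{12}$. By~\eqref{eq:deriv}, its error is at least $\frac14\|\partial_{12}\OR_A\|_2=\frac12\Delta^{1/4}$.
\end{proof}

\subsection{Control by a Single Fourier Level}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
Let $d=2$, or let $d=1$ with $f,g$ increasing. All derivatives of order $d$ then have the same sign, so $M_d(1)=4^dW_d$. If $W_d=0$, every term in~\eqref{eq:semigroup} vanishes. We may thus assume $W_d>0$.

Theorem~\ref{thm:reverse} with $p=1$ gives $W_2\le C\Delta\log(e/\Delta)$. In particular $W_2\le C\sqrt\Delta$, whence $\log(e/\Delta)\le C\log(e/W_2)$. Substituting this back proves the lower bound in~\eqref{eq:level2}.

For the upper bounds, put $L=\log(e/W_d)$, $q=\lceil L\rceil\ge3$ and $\beta=W_d/(2q)^d$. Then $M_d(1)=\beta(8q)^d$, $\beta\le e^{-L}$ and $\beta^{-2/q}\le C$. For $0\le\rho\le1$ we have $\frac1{1+\rho}\ge\frac12+\frac{1-\rho}4$, so Lemma~\ref{lem:interp} with $r=1$ gives
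\[
M_d(1+\rho)\le Cq^d\beta^{1/2}e^{-(1-\rho)L/4}\le CL^{d/2}\sqrt{W_d}\,e^{-(1-\rho)L/4}.
\]
By~\eqref{eq:semigroup} and hypercontractivity,
\[
\sum_{|S|\ge d}\hat f(S)\hat g(S)\le CL^{d/2}\sqrt{W_d}\int_0^\infty s^{d-1}e^{-sL/4}\,ds\le C\frac{\sqrt{W_d}}{L^{d/2}}.
\]
This is~\eqref{eq:level1} for $d=1$ and the upper bound in~\eqref{eq:level2} for $d=2$.

For $f=g=\OR_{[k]}$ we have $W_d=\binom kd4^{-k}$, while $\Cov(f,g)$ and $\Delta(f,g)$ are both $(1+o(1))2^{-k}$. Hence both upper bounds are sharp. The pair in~\eqref{eq:dualpair} has $W_2=\binom k24^{-k}$ and $\Delta=(k-1)4^{-k}$, so the lower bound is sharp too.
\end{proof}

\section{Upper Bounds for the Distance to Equality}\label{sec:upper}

To turn the approximants of Corollary~\ref{cor:improper} into an extremal pair, we average out all but about $\log(1/\Delta)$ coordinates. On the remaining cube their error is small pointwise, and a pointwise error can be corrected without creating interactions.

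\begin{lemma}\label{lem:repair}
Let $m\ge1$, $F\in\Sub_m$ and $h:\{0,1\}^m\to\R$ with $\|h-F\|_\infty\le\varepsilon$. There is $F^*\in\Sub_m$ with $G(F^*)\subseteq G(h)$ and $\|F^*-F\|_\infty\le6m^2\varepsilon$. If $F$ is increasing, so is $F^*$.
\end{lemma}
\begin{proof}
Define
\[
h'(x)=h(x)+4\varepsilon\sum_{ij\in G(h)}\max\{x_i,x_j\}+2\varepsilon\sum_{i=1}^mx_i.
\]
For an edge $ij$ of $G(h)$, we have $\partial_{ij}h'=\partial_{ij}h-4\varepsilon\le\partial_{ij}F\le0$. For any other pair, $\partial_{ij}h'\equiv0$. Also $\partial_ih'\ge\partial_ih+2\varepsilon\ge\partial_iF$. Finally, $\|h'-F\|_\infty\le(2m^2+1)\varepsilon\le\tau:=3m^2\varepsilon$. So $F^*=(h'+\tau)/(1+2\tau)$ takes values in $[0,1]$, and
\[
|F^*-F|=\frac{|h'-F+\tau(1-2F)|}{1+2\tau}\le2\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $p\ge2$ is an integer and that $\Delta=\Delta(f,g)>0$. Put $L=\log(e/\Delta)$ and $m=\lceil L/5\rceil$.

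The numbers $t_i=\|\partial_if\|_p+\|\partial_ig\|_p$ have sum at most $8p$ by Lemma~\ref{lem:sum}. Let $J$ index the $m$ largest of them, with $J=[n]$ if $n\le m$. For $i\notin J$ we have $t_i\le8p/m$, so $\sum_{i\notin J}t_i^2\le64p^2/m$. By Fact~\ref{fact:martingale},
\begin{equation}\label{eq:junta}
\|f-E_Jf\|_p+\|g-E_Jg\|_p\le\frac{16p^2}{\sqrt m}.
\end{equation}

Take $\tilde f,\tilde g$ from Corollary~\ref{cor:improper}. Their $L^2$ errors are at most $C\Delta^{1/5}$. The cube $\{0,1\}^J$ has at most $2^m$ points, and $2^{m/2}\le C\Delta^{-1/10}$. Hence
\[
\|E_J\tilde f-E_Jf\|_\infty\le2^{m/2}\|\tilde f-f\|_2\le C\Delta^{1/10},
\]
and the same holds for $g$.

Apply Lemma~\ref{lem:repair} on $\{0,1\}^J$ to $(F,h)=(E_Jf,E_J\tilde f)$ and to $(F,h)=(E_Jg,E_J\tilde g)$. Viewed on the whole cube, the resulting functions $f^*,g^*$ belong to $\Sub_n$, and they are increasing if $f,g$ are. Since $G(f^*)\subseteq G(\tilde f)$ and $G(g^*)\subseteq G(\tilde g)$, the pair $(f^*,g^*)$ is extremal. Together with~\eqref{eq:junta}, the lemma gives
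\[
\|f-f^*\|_p+\|g-g^*\|_p\le\frac{16p^2}{\sqrt m}+Cm^2\Delta^{1/10}\le\frac{Cp^2}{\sqrt L}.\qedhere
\]
\end{proof}

\section{Lower Bounds for the Distance to Equality}\label{sec:lower}

Throughout this section, $n\ge64$ is a multiple of $8$ and $f,g$ are given by~\eqref{eq:example}. We show that a good submodular approximant of $f$ needs an interaction inside every set of $3n/4$ of the coordinates $x_i$. We then show that a good approximant of $g$ cannot omit a matching of size $n/8$. No extremal pair meets both requirements.

Let $r(x)=(|x|/n-3/4)_+$. Then $0\le r\le1/4$, and Hoeffding's inequality gives
\begin{equation}\label{eq:rare}
\mathbb P[r\ne0]\le e^{-n/8}.
\end{equation}

\subsection{Omitting a Large Clique}

On typical points, $-\partial_{yz}f$ agrees with an affine function that becomes negative near the top of the cube. The exponentially rare interactions among the $x_i$ are what keep it nonnegative there.

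\begin{lemma}\label{lem:clique}
Let $f^*\in\Sub_{n+2}$ and $I\subseteq[n]$ with $|I|=3n/4$. If $\partial_{ij}f^*\equiv0$ for all distinct $i,j\in I$, then $\|f-f^*\|_1\ge1/(192\sqrt n)$.
\end{lemma}
\begin{proof}
The function $K=E_I(-\partial_{yz}f^*)$ is nonnegative by submodularity. All its second differences vanish, so it is affine in $x_I$. On the other hand,
\[
-\partial_{yz}f=\frac34-\frac{|x|}n+r,\qquad\text{so}\qquad
E_I(-\partial_{yz}f)=\ell+E_Ir,\quad\text{where }\ \ell=\frac14+\frac1{2n}\sum_{i\in I}\chi_i.
\]
At $x_I=\mathbf1$ we have $\ell=-1/8$, and thus $K-\ell\ge1/8$. The affine function $K-\ell$ has at most $|I|+1\le n$ nonzero Fourier coefficients. By Cauchy--Schwarz, $\|K-\ell\|_2\ge1/(8\sqrt n)$. Using $\|K-\ell\|_1\ge\|K-\ell\|_2/3$ together with~\eqref{eq:deriv} and~\eqref{eq:rare}, we obtain
\[
\frac1{24\sqrt n}\le\|K-\ell\|_1\le\|\partial_{yz}(f-f^*)\|_1+\|r\|_1\le4\|f-f^*\|_1+\frac14e^{-n/8}.
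\]
For $n\ge64$, the last term is at most $1/(48\sqrt n)$.
\end{proof}

\subsection{Omitting a Large Matching}

The second differences of $g$ are supported on a middle layer. A nonnegative function that omits a large matching cannot be concentrated in this way.

\begin{lemma}\label{lem:spread}
Let $\kappa:\{0,1\}^U\to[0,\infty)$ satisfy $\partial_{ab}\kappa\equiv0$ for each of $t$ disjoint pairs $\{a,b\}\subseteq U$. Let $Z=\sum_{i\in U}\chi_i$. Then $\E[\kappa Z^2]\ge t\,\E[\kappa]$.
\end{lemma}
\begin{proof}
Averaging $\kappa$ over swaps inside the pairs preserves the hypotheses and both expectations. So assume that $\kappa$ is invariant under these swaps. Consider one pair $\{a,b\}$, and fix and suppress the other coordinates. Since $\kappa(0,1)=\kappa(1,0)$ and $\partial_{ab}\kappa=0$,
\[
\kappa(x_a,x_b)=\tfrac12\kappa(x_a,x_a)+\tfrac12\kappa(x_b,x_b).
\]
Applying this to each pair in turn gives $\kappa=2^{-t}\sum_R\kappa_R$. Here $R$ ranges over the sets consisting of one element from each pair, and $\kappa_R(x)$ is the value of $\kappa$ after each coordinate in $R$ has been overwritten by its partner.

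The function $\kappa_R$ is nonnegative and does not depend on $x_R$. Moreover $\E[Z^2\mid x_{U\setminus R}]\ge|R|=t$. Hence $\E[\kappa_RZ^2]\ge t\,\E[\kappa_R]$, and averaging over $R$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:matching}
Let $g^*\in\Sub_{n+2}$. If $\partial_{ab}g^*\equiv0$ for each of $n/8$ disjoint pairs $\{a,b\}\subseteq[n]$, then $\|g-g^*\|_1\ge c/\sqrt n$.
\end{lemma}
\begin{proof}
Since $g$ does not depend on $y,z$, we may average $g^*$ over them and work on $\{0,1\}^n$. For $j<k$, let $Z_{jk}=\sum_{i\in[n]\setminus\{j,k\}}\chi_i$, and define the linear functional
\[
\Lambda(h)=\sum_{j<k}\E\Big[(-\partial_{jk}h)\Big(Z_{jk}^2-\frac n{16}\Big)\Big].
\]
At least $n/8-2\ge n/16$ of the given pairs avoid $\{j,k\}$. Lemma~\ref{lem:spread}, applied to each $\kappa=-\partial_{jk}g^*$, therefore gives $\Lambda(g^*)\ge0$.

For $g$ itself, $-\partial_{jk}g=\frac1n\mathbf 1\{Z_{jk}=0\}$. The central binomial estimate $\mathbb P[Z_{jk}=0]\ge1/\sqrt{2n}$ then shows that
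\begin{equation}\label{eq:gap}
\Lambda(g^*-g)\ge-\Lambda(g)\ge\binom n2\frac1{16\sqrt{2n}}\ge cn^{3/2}.
\end{equation}

Next we compute $\Lambda$. We have $Z_{jk}^2=n-2+2\sum\chi_{\{a,b\}}$, summed over the pairs disjoint from $\{j,k\}$. Each four-element set arises from six choices of $\{j,k\}$. By~\eqref{eq:deriv},
\[
\Lambda(h)=-4\Big(\frac{15n}{16}-2\Big)\sum_{|S|=2}\hat h(S)-48\sum_{|S|=4}\hat h(S).
\]
So $\Lambda$ vanishes on constants and is invariant under permutations of the coordinates. By Cauchy--Schwarz,
\begin{equation}\label{eq:norm}
|\Lambda(h)|\le\Big(16n^2\binom n2+48^2\binom n4\Big)^{1/2}\|h\|_2\le11n^2\|h\|_2.
\end{equation}

It remains to pass from $L^2$ to $L^1$. Let $\psi\in\Sub_n$ be the average of $g^*$ over all permutations of the coordinates, and put $h=\psi-g-\E[\psi-g]$. Then $\Lambda(h)=\Lambda(g^*-g)$, so~\eqref{eq:gap} and~\eqref{eq:norm} give $\|h\|_2\ge c/\sqrt n$. Both $\psi$ and $g$ are symmetric, so Lemma~\ref{lem:sum} gives $\|\partial_ih\|_4\le32/n$ for every $i$. Fact~\ref{fact:martingale} with $J=\emptyset$ then gives $\|h\|_4\le128/\sqrt n$. Consequently,
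\[
2\|g^*-g\|_1\ge2\|\psi-g\|_1\ge\|h\|_1\ge\frac{\|h\|_2^3}{\|h\|_4^2}\ge\frac c{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each of $f,g$ is a nondecreasing concave function of a linear form with nonnegative coefficients. Both are therefore increasing and submodular.

The Fourier coefficients of $g$ are supported on subsets of $[n]$, and
\[
E_{[n]}f=\frac9{16}+\frac14\Big(\frac{|x|}n-r\Big).
\]
Hence, by~\eqref{eq:CC} and~\eqref{eq:rare},
\[
\Delta(f,g)=-\frac14\sum_{|S|\ge2}\hat r(S)\hat g(S)\le\frac14\|r\|_2\|g\|_2\le e^{-n/16}.
\]

Let $(f^*,g^*)$ be extremal, and choose a maximal matching in the subgraph of $G(f^*)$ induced on $[n]$. None of its edges belongs to $G(g^*)$. If it has at least $n/8$ edges, Lemma~\ref{lem:matching} applies to $g^*$. Otherwise more than $3n/4$ vertices are unmatched. By maximality they span no edge of $G(f^*)$, so Lemma~\ref{lem:clique} applies to $f^*$. In both cases $\|f-f^*\|_1+\|g-g^*\|_1\ge c/\sqrt n$.
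\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The logarithmic rate does not appear one level lower. Equality in the Harris--Kleitman inequality means that the two functions depend on disjoint sets of coordinates. A coordinate can be removed by averaging, which preserves submodularity, and this leads to a polynomial rate.

\begin{theorem}
Let $f,g\in\Sub_n$ be increasing. There is a partition $[n]=A\sqcup B$ such that
\[
\|f-E_Af\|_2^2+\|g-E_Bg\|_2^2\le2\sqrt{\Cov(f,g)}.
\]
The bound is optimal up to a factor of $4$ along a sequence of pairs with $\Cov(f,g)\to0$.
\end{theorem}
\begin{proof}
Let $a_i=\E[\partial_if]$, $b_i=\E[\partial_ig]$ and $A=\{i:a_i>b_i\}$. Since $\Delta(f,g)\ge0$, we have $\sum_ia_ib_i\le4\Cov(f,g)$. Thus $\min\{a_i,b_i\}\le2\sqrt{\Cov(f,g)}$ for every $i$.

Relabel so that $A=[m]$. The function $v_i=E_{[i-1]}\partial_if$ is nonnegative and decreasing with mean $a_i$, so $\E[v_i^2]\le a_iv_i(\mathbf0)$. By~\eqref{eq:difference}, $v_i(\mathbf0)=2\big(E_{[i-1]}f(\mathbf0)-E_{[i]}f(\mathbf0)\big)$, and these numbers sum to at most $2$. Orthogonality of martingale differences gives
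\[
\|f-E_Af\|_2^2=\frac14\sum_{i>m}\E[v_i^2]\le\frac14\sum_{i>m}a_iv_i(\mathbf0)\le\sqrt{\Cov(f,g)}.
\]
The same argument applies to $g$ and $B=[n]\setminus A$.

For optimality, take $f=\OR_P$ and $g=\OR_Q$ with $|P|=|Q|=k$ and $P\cap Q=\{1\}$. Then $\Cov(f,g)=4^{-k}$. The function that loses coordinate $1$ has squared error at least $\frac14\|\partial_1\OR_P\|_2^2=\frac12\cdot2^{-k}$.
\end{proof}

One point remains open. The logarithmic factor in Theorem~\ref{thm:reverse} is necessary, but we do not know whether the one in Corollary~\ref{cor:improper} can be removed.

\end{document}
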